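# Expressibility Determines Trainability for Over-parameterized Variational Quantum Eigensolvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for the over-parameterized Variational Quantum Eigensolver (VQE) have relied on frozen Haar-random layers or on an assumed surjectivity of the circuit Jacobian. We show that coarse expressibility is enough. Suppose that $\ell$ repetitions of an arbitrary layer with $K$ angles approximate every state of a $d$-dimensional invariant subspace with a fixed fidelity above $\cos^2(\pi/8)$. Then, with $\mathrm{poly}(K,d)\,\ell^2$ repetitions, gradient flow from random angles converges with high probability to an exact ground state of any given Hamiltonian on that subspace. For periodic gates, the parameter counts needed to express and to train are therefore polynomially equivalent. The constant $\cos^2(\pi/8)$ is optimal.

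We also classify the ansatz designs with compact group for which over-parameterization succeeds whenever the ground state is reachable. The reachable states must form a complex projective space, a real projective space, or the set of all superpositions of two sectors with fixed weights. Every other design has traps that no depth removes.

## 1 Introduction

A VQE searches for the ground state of a Hamiltonian $M$ by minimizing the energy of the output of a parameterized circuit. It can fail because the circuit cannot express the ground state, or because the optimizer cannot find the right angles. The first difficulty is usually addressed by constructing circuits. The second concerns a non-convex landscape and is much less understood.

You, Chakrabarti and Wu [1] analyzed the second difficulty in the over-parameterized regime. For trainable rotations separated by frozen Haar-random unitaries, they obtained convergence with a number of parameters polynomial in the dimension and the spectral ratio of $M$. They proposed to evaluate an ansatz design through the corresponding quantities $d_{\rm eff}$ and $\kappa_{\rm eff}$ on an invariant subspace. They also raised the prospect of polynomial-time algorithms from designs with polynomial $d_{\rm eff}$.

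Two gaps separate that theorem from a theory of ansatz design. First, an actual circuit has no Haar-random layers, and the cost of imitating them is not counted. Second, the theorem assumes that the ansatz group acts on the subspace as $SU(d_{\rm eff})$. We ask which designs become trainable with depth, and what determines the depth.

### 1.1 Contributions

1. *Expressing and training require polynomially equivalent numbers of parameters.* A layer whose repetitions coarsely cover state space becomes trainable for every Hamiltonian after polynomially many more repetitions. All angles are trained, and the threshold does not depend on the Hamiltonian (Section 3). Perturbed gradient descent needs only polynomially many steps (Section 4).

2. *Over-parameterization succeeds for all reachable ground states on exactly three kinds of orbit.* In every other case, some Hamiltonian with a unique reachable ground state defeats all continuous descent methods with a probability that does not vanish with depth (Section 5).

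3. *Effective dimension and spectral ratio alone do not predict trainability.* There are designs with $d_{\rm eff}=2$ and an exponential threshold. There are also instances with polynomial $d_{\rm eff}$, $\kappa_{\rm eff}=2$ and exponentially small success probability (Section 6).

### 1.2 Convergence of expressive ansätze

**Theorem 1.1 (Convergence, informal).** *Suppose $\ell$ layers, each with $K$ angles, can prepare every state in dimension $d$ with fidelity $0.86$. Then with $\mathrm{poly}(K,d)\,\ell^2$ layers, randomly initialized gradient flow finds a ground state of any given Hamiltonian with high probability.*

The formal statement is Theorem 3.5. Any constant above $\cos^2(\pi/8)\approx0.854$ can replace $0.86$, and the statement is false at $\cos^2(\pi/8)$.

**Overview of techniques.** The argument in [1] shows that a matrix governing the dynamics stays near its Haar average. Our hypothesis does not imply this. For example, a small generic perturbation of a generating set of $Sp(d/2)$ covers state space at bounded depth, yet mixes arbitrarily slowly on the group $SU(d)$ that it generates. We prove instead that the circuit can move every state in every direction at a definite speed.

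- **An almost invariant form.** If a random circuit nearly misses one direction, averaging that direction along the circuit produces a quadratic form that is almost invariant under all gates.
- **Rigidity.** Expressibility forces this form to be almost constant on pure states. A short identity then shows that the circuit cannot have missed the direction. This is the main new step, and it uses no classification of groups.
- **Stability.** The resulting property of a circuit segment survives conjugation by any unitary. Training can destroy it only by changing the angles inside that segment.
- **Bounded length.** The training trajectory has a length bound independent of $M$, so it disturbs few segments.

**Relation to barren plateaus.** Expressive circuits have small gradients [8]. This is consistent with Theorem 1.1. An expressive circuit already has nearly $d$ parameters or more, so gradients of order $1/\mathrm{poly}(d)$ are only polynomially small in its size.

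### 1.3 Dependence on the ansatz design

A structured design need not reach all states. One might still expect depth to make it find every ground state that it can reach. This expectation almost always fails.

**Theorem 1.2 (Classification, informal).** *Over-parameterized gradient flow finds every reachable ground state if and only if the reachable set consists of all states of a complex subspace, all states of a real subspace, or all states with prescribed weights on two orthogonal subspaces.*

The formal statement is Theorem 5.2.

### 1.4 Future work

We have not optimized the powers of $K$ and $d$. For the real and two-sector orbits our convergence result is qualitative. For unperturbed gradient flow we bound the depth and the final rate, but not the time spent near saddles. The factor $\ell^2$ is optimal when the total change of the angles is bounded, and we do not know whether it is needed otherwise. Finally, the Hamiltonians in Theorem 5.2(b) need not be local, and we do not classify designs for restricted families of Hamiltonians.

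### 1.5 Related work

Senge [4, §10.30.68] reports a smaller sufficient parameter count for the frozen-layer model of [1]. Larocca et al. [2] define over-parameterization by saturation of the rank of the quantum Fisher information. Theorem 5.2 determines when increasing depth can turn this saturation into a guarantee for all Hamiltonians. Wiedmann et al. [3] prove convergence assuming local surjectivity and non-divergence of the iterates. Their result for subgroups also assumes that the Hamiltonian or the input lies in the Lie algebra. Random-field analyses of local minima appear in [5, 6], and reachability for non-universal circuits is studied in [7]. To our knowledge, no earlier result bounds the training threshold of an arbitrary design by its expressibility.

Several of our ingredients have precedents. Propagating almost-invariance along short words is the idea behind diameter bounds for spectral gaps [9]. Lemma 3.1 is a robust relative of Dynkin's classification of representations with irreducible symmetric square (see [10]). Gaps between transitive and non-transitive actions on spheres are studied in [11]. Gassiat and Suciu [12] use rough initial controls to keep a gradient flow away from singular controls.

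The connectedness argument in Section 5 comes from the two-piece property of Banchoff and Kuiper (see [13]). The related classification [14] concerns real representations all of whose orbits are taut. The two-sector calculation is a complex version of a familiar argument for quadratic minimization on spheres [22].

## 2 Preliminaries

### 2.1 Quantum information preliminaries

Let $V\cong\mathbb C^d$ with $d\ge2$. States are unit vectors up to phase. They form the projective space $\mathbb P(V)$, with metric $\angle(u,v)=\arccos|\langle u,v\rangle|$ and fidelity $|\langle u,v\rangle|^2$. Inner products are antilinear in the first argument.

The Hermitian matrices form a real Euclidean space $\mathrm{Herm}$ of dimension $d^2$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We identify $A\otimes A$ with the operator $B\mapsto\langle A,B\rangle A$. The lowest eigenvalue of $M$ is $\lambda_1$, and
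$$\mathrm{Var}_z(M)=\|(M-\langle z,Mz\rangle)z\|^2 .$$

### 2.2 Variational quantum eigensolvers

**Definition 2.1 (Ansatz design).** A design consists of Hermitians $H^{(1)},\dots,H^{(K)}$, a fixed unitary $W$, an input state $\Phi$ and an angle range $R$. One layer is
$$e^{-i\theta_1H^{(1)}}\cdots e^{-i\theta_KH^{(K)}}W .$$
The depth-$L$ circuit $U(\theta)$ is a product of $L$ layers with $p=KL$ independent angles. A *gate* is $W$ or a rotation $e^{-i\theta H^{(k)}}$ with $|\theta|\le R$. The design is *periodic* if every rotation with a real angle equals, up to phase, a rotation by the same generator with angle in $[-R,R]$.

Any circuit of fixed gates and independently parameterized rotations can serve as a layer, after its fixed gates are commuted to one end. The case $W=I$ is the fully-trainable ansatz of [1]. If the gates preserve a subspace containing $\Phi$, we take $V$ to be that subspace and compress $M$ to it. Thus $d$ plays the role of $d_{\rm eff}$.

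We subtract traces and rescale all generators by a common factor, so that $\operatorname{tr}H^{(k)}=0$ and $\max_k\|H^{(k)}\|_{\rm op}=1$. In these units we assume $R\ge1$.

The output state is $z(\theta)=U(\theta)\Phi$ and the energy is $E(\theta)=\langle z,Mz\rangle$. Training is the gradient flow
$$\dot\theta=-\tfrac1p\nabla E(\theta)\quad\text{on }\mathbb R^p,\qquad \theta(0)\text{ uniform on }[-R,R]^p .$$

**Definition 2.2 (Expressive depth).** Fix $F\in(\cos^2(\pi/8),1]$. The expressive depth $\ell$ is the least depth at which every state has fidelity at least $F$ with some output whose angles lie in $[-R,R]$.

In Sections 3 and 4, the constants $c,C>0$ and those hidden in $O(\cdot)$ depend only on $F$.

### 2.3 Results used from the literature

**Riesz's lemma** [15, §5.1]. If a real trigonometric polynomial $T$ of degree at most $n$ attains its maximum modulus at $0$, then $|T(t)|\ge|T(0)|\cos nt$ for $|t|\le\pi/(2n)$.

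**Avoidance of strict saddles** [16]. For a $C^1$ diffeomorphism of $\mathbb R^p$, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set. Applied to the time-one map, this shows that almost no gradient trajectory converges to a critical point with a negative Hessian eigenvalue.

**Perturbed gradient descent** [17, Theorem 3]. Let $g:\mathbb R^p\to[-1,1]$ have $O(1)$-Lipschitz gradient and Hessian, and let $\varepsilon'>0$ be below a suitable constant. Gradient descent with constant step size and occasional random perturbations of radius $O(\varepsilon')$ finds, with probability at least $1-\delta$, a point satisfying
$$\|\nabla g\|\le\varepsilon',\qquad\nabla^2g\succeq-O(\sqrt{\varepsilon'})I$$
within $O(\varepsilon'^{-2}\log^4(p/(\varepsilon'\delta)))$ iterations.

## 3 A convergence theory for expressive ansätze

**Notation and definitions.** Let $H_j(\theta)$ be the generator of the $j$-th rotation, conjugated by all gates applied after it. Then $\partial_jz=-iH_jz$ and $\|H_j\|_{\rm op}\le1$. Define
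$$\mathcal D=\{\xi z^\dagger+z\xi^\dagger:\ z,\xi\in V\text{ orthonormal}\},\qquad Y_\theta(A)=\frac1p\sum_{j=1}^p\operatorname{tr}(AH_j(\theta))^2 .$$
Up to normalization, $Y_\theta$ is the quadratic form of the parameterized projection operator of [1]. In the definition of $\mathcal D$ the vector $z$ is arbitrary, so $\mathcal D$ is invariant under all unitary conjugations. On $\mathcal D$ we have $0\le Y_\theta\le4$.

For a unitary $g$, let $\pi(g)$ act on operators on $\mathrm{Herm}$ by conjugation with the orthogonal map $B\mapsto g^\dagger Bg$. Thus $\pi(g)(B\otimes B)=g^\dagger Bg\otimes g^\dagger Bg$.

**Main elements of the theory.** Assume $\ell<\infty$, and let $H$ be a generator of norm one.

**1. Almost invariant forms are rigid.** If such a form is small on one element of $\mathcal D$, it is small on a matrix that overlaps $H$.

**Lemma 3.1 (Rigidity).** *Let $0\prec Q\preceq I$ be a symmetric operator on $\mathrm{Herm}$, and let $0<\eta\le1$. Suppose that $\|\pi(g)Q-Q\|_{\rm op}\le\eta/(K\ell)$ for every gate $g$, and that $\langle A,QA\rangle\le\eta$ for some $A\in\mathcal D$. Then*
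$$\langle H,Q^{-1}H\rangle\ge c\,\eta^{-1/2}.$$

**2. A random block controls each direction on average.**

**Lemma 3.2 (One block).** *There are an integer $b=O(K^3d^{12}\ell^2)$ and a number $s=c/(Kd^3)\le 1$ such that a randomly initialized depth-$b$ circuit satisfies $\mathbb E\,Y_\theta(A)\ge s$ for every $A\in\mathcal D$.*

**3. The bound holds for all directions on a large ball.** Put $\sigma^2=s/64$.

**Lemma 3.3 (Stability).** *Let $\varrho\ge1$, $0<\delta<1$, and*
$$L\ge CK^4d^{16}\ell^2\log(Kd)\,\big(Kd^3\varrho+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, we have $Y_\theta\ge\sigma^2$ on $\mathcal D$ for every $\theta$ with $\|\theta-\theta(0)\|_1\le\varrho$.*

**4. Where the bound holds, the landscape has no traps.**

**Lemma 3.4 (Landscape).** *Suppose $Y_\theta\ge\sigma^2$ on $\mathcal D$ and $\nabla^2E(\theta)\succeq-\nu I$ with $\nu\ge0$. Then*
$$\|\nabla E\|^2\ge p\sigma^2\,\mathrm{Var}_z(M),\qquad E-\lambda_1\le\frac{10\|\nabla E\|}{\sigma^3\sqrt p}+\frac{2\nu}{\sigma^2p}.\tag{3.1}$$

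**5. Main result.**

**Theorem 3.5 (Expressibility implies convergence).** *Let a design have expressive depth $\ell$, let $0<\delta<1$, and suppose*
$$L\ge CK^6d^{22}\ell^2\log(2/\delta).$$
*For every Hermitian $M$, with probability at least $1-\delta$, gradient flow converges to parameters that prepare a ground state of $M$. The trajectory has $\ell_1$-length $O(K^{1/2}d^{5/2})$. If $\Delta$ is the gap above the ground space, then once $E\le\lambda_1+\Delta/2$, the error $E-\lambda_1$ decays exponentially at rate at least $c\Delta/(Kd^3)$.*

Write $p_{\rm expr}=K\ell$. Let $p_{\rm train}$ be the least parameter count from which on gradient flow converges to a ground state with probability at least $0.99$, for each $M$.

**Corollary 3.6 (Polynomial equivalence).** *For every periodic design, either both counts are infinite, or*
$$p_{\rm expr}\le p_{\rm train}\le C\,p_{\rm expr}^{29}\log^{22}(4R\,p_{\rm expr}).$$

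**Technical details and proofs.** The following subsections prove these statements in order.

### 3.1 Rigidity of almost invariant forms

*Proof of Lemma 3.1.* Extend $Q$ complex-linearly to all matrices. Put $q(B,B')=\operatorname{tr}(B\,Q(B'))$, a symmetric complex bilinear form, and $\|B\|_Q^2=q(B^\dagger,B)$. Then
$$\|B\|_Q=\|B^\dagger\|_Q\le\|B\|_F,\qquad|q(B,B')|\le\|B\|_Q\|B'\|_Q .$$
A depth-$\ell$ circuit has at most $2K\ell$ gates, so it and its inverse change $Q$ by at most $2\eta$. Write $F=\cos^2t_0$ with $0\le t_0<\pi/8$.

*Step 1: the form is almost constant on pure states.* Let
$$\beta=q(\Phi\Phi^\dagger,\Phi\Phi^\dagger),\qquad P(u)=q(uu^\dagger,uu^\dagger)-\beta\|u\|^4 .$$
Then $|P|\le2\eta$ at every depth-$\ell$ output with angles in $[-R,R]$. Let $u$ maximize $|P|$ on the unit sphere. Up to phase, one of these outputs is $u\cos t+v\sin t$, where $v\perp u$ is a unit vector and $0\le t\le t_0$. Along this great circle $P$ is a trigonometric polynomial of degree at most four. Riesz's lemma gives
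$$|P(u)|\le2\eta/\cos4t_0=O(\eta).$$

We now polarize. For vectors of norm at most one,
$$q(uv^\dagger,u'v'^\dagger)+q(u'v^\dagger,uv'^\dagger)=\beta\big(\langle v,u\rangle\langle v',u'\rangle+\langle v,u'\rangle\langle v',u\rangle\big)+O(\eta).\tag{3.2}$$
Indeed, the error term is half the Fourier coefficient of $\omega_1\omega_2\bar\omega_3\bar\omega_4$ in $P(\omega_1u+\omega_2u'+\omega_3v+\omega_4v')$, where $|\omega_i|=1$. For $u\perp v$, two special cases are
$$q(uv^\dagger,uv^\dagger)=O(\eta),\qquad\|uv^\dagger\|_Q^2=\beta\|u\|^2\|v\|^2-q(uu^\dagger,vv^\dagger)+O(\eta).\tag{3.3}$$

*Step 2: moving to a state of large variance.* Write $A=\xi z^\dagger+z\xi^\dagger$. Let $u_\pm$ be extreme eigenvectors of $H$, whose eigenvalues differ by at least one, and put $u_0=(u_++u_-)/\sqrt2$. Choose depth-$\ell$ circuits with $\angle(w_1\Phi,z)\le t_0$ and $\angle(w_2\Phi,u_0)\le t_0$.

Replace $z,\xi$ by their images under $w_2w_1^{-1}$. We still have $\|A\|_Q^2=O(\eta)$, and now $\angle(z,u_\pm)\le\pi/4+2t_0<\pi/2$. Hence
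$$\mathrm{Var}_z(H)\ge\tfrac12\cos^2(\pi/4+2t_0)\ge c .\tag{3.4}$$

*Step 3: the form is small on a whole qubit.* By (3.3) and Step 1, both $\|A\|_Q^2$ and $\|zz^\dagger-\xi\xi^\dagger\|_Q^2$ equal $2\|\xi z^\dagger\|_Q^2+O(\eta)$. Let $\Pi$ project onto $\mathrm{span}(z,\xi)$. It follows that
$$\|B\|_Q=O(\sqrt\eta)\,\|B\|_F\quad\text{for every traceless }B=\Pi B\Pi .\tag{3.5}$$

*Step 4: differentiating.* Put $t=\eta^{1/4}\le R$. Since $e^{-itH}$ is a gate, $\|e^{-itH}\xi z^\dagger e^{itH}\|_Q=O(\sqrt\eta)$. Taylor's formula, whose remainder has Frobenius norm at most $2t^2$, gives
$$\|[H,\xi z^\dagger]\|_Q\le O(\sqrt\eta)/t+2t=O(\eta^{1/4}).$$
Let $a=(I-\Pi)Hz$ and $a'=(I-\Pi)H\xi$. Then
$$[H,\xi z^\dagger]=a'z^\dagger-\xi a^\dagger+[\Pi H\Pi,\xi z^\dagger].$$
The last term is covered by (3.5), so $\|a'z^\dagger-\xi a^\dagger\|_Q^2=O(\sqrt\eta)$.

*Step 5: exchanging $z$ and $\xi$.* Expand
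$$\begin{aligned}\|a'z^\dagger-\xi a^\dagger\|_Q^2&=\|a'z^\dagger\|_Q^2+\|a\xi^\dagger\|_Q^2-2\operatorname{Re}q(a\xi^\dagger,a'z^\dagger),\\ \|a'\xi^\dagger+za^\dagger\|_Q^2&=\|a'\xi^\dagger\|_Q^2+\|az^\dagger\|_Q^2+2\operatorname{Re}q(az^\dagger,a'\xi^\dagger).\end{aligned}$$
The cross terms agree up to $O(\eta)$ by (3.2), because $a,a'\perp z,\xi$. For $v\in\{a,a'\}$, equations (3.3) and (3.5) give
$$\|vz^\dagger\|_Q^2-\|v\xi^\dagger\|_Q^2=q(vv^\dagger,\xi\xi^\dagger-zz^\dagger)+O(\eta)=O(\sqrt\eta).$$
So the second expansion is also $O(\sqrt\eta)$. Set
$$Z=a'\xi^\dagger+za^\dagger+\langle\xi,Hz\rangle\,\xi z^\dagger .$$
Then $\|Z\|_Q^2=O(\sqrt\eta)$, while (3.4) gives
$$\operatorname{tr}(HZ)=\|a'\|^2+\|a\|^2+|\langle\xi,Hz\rangle|^2\ge\mathrm{Var}_z(H)\ge c .$$
The Cauchy–Schwarz inequality $|\operatorname{tr}(HZ)|^2\le\langle H,Q^{-1}H\rangle\|Z\|_Q^2$ completes the proof. ∎

### 3.2 Controlling all directions during training

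*Proof of Lemma 3.2.* Let $\mathcal T_k=\mathbb E_\theta\,\pi(e^{-i\theta H^{(k)}})$. After complexification, this one-parameter group has eigenvalues $e^{i\omega\theta}$, and $\mathcal T_k$ has corresponding eigenvalues $\operatorname{sinc}(R\omega)=\sin(R\omega)/(R\omega)$. Since $\min(4,x^2)\le C(1-\operatorname{sinc}^2x)$, every gate $g$ generated by $H^{(k)}$ and every operator $S$ satisfy
$$\|\pi(g)S-S\|_F^2\le C\big(\|S\|_F^2-\|\mathcal T_kS\|_F^2\big).\tag{3.6}$$
By averaging, the same bound holds for $\|\mathcal T_kS-S\|_F^2$.

Put $\mathcal T=\pi(W)\mathcal T_K\cdots\mathcal T_1$ and
$$S_0=\frac1b\sum_{i=0}^{b-1}\mathcal T^i(A\otimes A),\qquad S_k=\mathcal T_kS_{k-1}.$$
Each $S_k$ is the second moment of a random element of $\mathcal D$, obtained by pulling $A$ back through part of the circuit. Therefore $\|S_k\|_F\le2$ and
$$\mathbb E\,Y_\theta(A)=\frac1K\sum_{k=1}^K\langle H^{(k)},S_{k-1}H^{(k)}\rangle .\tag{3.7}$$

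Telescoping gives $\|\pi(W)S_K-S_0\|_F\le4/b$, and hence
$$\sum_k\big(\|S_{k-1}\|_F^2-\|S_k\|_F^2\big)\le16/b .$$
By (3.6) and Cauchy–Schwarz, all $S_k$ lie within $O(\sqrt{K/b})$ of one another. Consequently every gate, including $W$, moves each $S_k$ by $O(\sqrt{K/b})$.

Choose $k$ with $H^{(k)}=H$ and write $S=S_{k-1}$. For a small constant $c_1$, set
$$\tau=c_1d^{-4},\qquad\eta=\tau d^2,\qquad Q=\tau(\tau I+S)^{-1}.$$
Since $\operatorname{tr}(QS)\le\tau d^2$, some element $A'\in\mathcal D$ has $\langle A',QA'\rangle\le\eta$. By the resolvent identity, a gate moves $Q$ by $O(\tau^{-1}\sqrt{K/b})$. This is at most $\eta/(K\ell)$ when $b$ is a sufficiently large multiple of $K^3d^{12}\ell^2$.

Lemma 3.1 now gives
$$d+\tau^{-1}\langle H,SH\rangle\ge\langle H,Q^{-1}H\rangle\ge cd/\sqrt{c_1}\ge2d ,$$
provided $c_1$ was chosen small enough. Thus $\langle H,SH\rangle\ge c_1d^{-3}$. All terms in (3.7) are nonnegative, so the claim follows. ∎

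*Proof of Lemma 3.3.* A *segment* consists of $n$ consecutive blocks of depth $b$. Call it *good* if its own form $Y$, computed as for a stand-alone circuit, is at least $s/4$ on $\mathcal D$.

Fix $A\in\mathcal D$ and reveal the blocks from the output backwards. Then $Y(A)=n^{-1}\sum_iX_i$, where $X_i\in[0,4]$ is the form of block $i$ evaluated on a conjugate of $A$ determined by the blocks already revealed. By Lemma 3.2, its conditional mean is at least $s$. Using $e^{-x/4}\le1-(1-e^{-1})x/4$ on $[0,4]$, we obtain
$$\Pr[Y(A)\le s/2]\le e^{-ns/32}.$$
On $\mathcal D$, the form $Y$ is $4$-Lipschitz in trace norm. The set $\mathcal D$ has an $(s/16)$-net of size $(C/s)^{4d}$. Thus a segment is good with probability at least $3/4$ for some $n=O(ds^{-1}\log(2/s))$. Its depth is $nb=O(K^4d^{16}\ell^2\log(Kd))$.

Divide the circuit into $m=\lfloor L/(nb)\rfloor$ segments and a remainder. The assumption on $L$ ensures
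$$m\ge512\varrho/s,\qquad m\ge8\log(1/\delta).$$
By Hoeffding's inequality, at least $m/2$ segments are good with probability at least $1-\delta$.

Changing the angles of a segment by $r$ in $\ell_1$ changes its conjugated generators by at most $2r$ in operator norm. It therefore changes the segment's form by at most $16r$ on $\mathcal D$. If $\|\theta-\theta(0)\|_1\le\varrho$, at most $m/4$ segments have $r>s/128$. So at least $m/4$ segments retain the lower bound $s/8$.

In the full circuit, each segment's form is evaluated on a conjugate of $A$, which again belongs to $\mathcal D$. The remainder contains at most half of the layers. Hence $Y_\theta(A)\ge\frac12\cdot\frac14\cdot\frac s8=\sigma^2$. ∎

### 3.3 Convergence to the ground state

*Proof of Lemma 3.4.* For a unit vector $\zeta\perp z$, put $\xi=i\zeta$ and $A=\xi z^\dagger+z\xi^\dagger$. Then
$$2\operatorname{Re}\langle\zeta,\partial_jz\rangle=\operatorname{tr}(AH_j).\tag{3.8}$$
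Since $\partial_jE=2\operatorname{Re}\langle(M-E)z,\partial_jz\rangle$, the first inequality follows.

Equation (3.8) also shows that the real-linear map $v\mapsto(I-zz^\dagger)\sum_jv_j\partial_jz$ is onto $z^\perp$, with least singular value at least $\sigma\sqrt p/2$. Let $x$ be a ground state. Choose a preimage $v$ of $(I-zz^\dagger)x$ with $\|v\|_2\le2/(\sigma\sqrt p)$, so that $\|v\|_1\le2/\sigma$.

The derivatives of the state along $v$ satisfy $\|z'\|\le2/\sigma$ and $\|z''\|\le4/\sigma^2$. Moreover, $z'=x+\gamma z$ with $|\gamma|\le3/\sigma$. Therefore
$$\begin{aligned}-\frac{4\nu}{\sigma^2p}\le v^T\nabla^2E\,v&=2\langle z',(M-E)z'\rangle+2\operatorname{Re}\langle z'',(M-E)z\rangle\\&\le-2(E-\lambda_1)+20\sigma^{-2}\sqrt{\mathrm{Var}_z(M)} .\end{aligned}$$
Substituting the first inequality proves the second. ∎

*Proof of Theorem 3.5.* The assumed depth allows Lemma 3.3 with $\varrho=\pi d/\sigma$. Work on the event in that lemma. While a nonstationary trajectory remains in the ball, (3.1) gives
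$$\|\dot\theta\|_1\le\frac{\|\nabla E\|}{\sqrt p}\le\frac{-\dot E}{\sigma\sqrt{\mathrm{Var}_z(M)}} .\tag{3.9}$$
For consecutive distinct eigenvalues $\lambda<\lambda'$, we have $(M-\lambda)(M-\lambda')\succeq0$. Taking the expectation gives Temple's inequality,
$$\mathrm{Var}_z(M)\ge(E-\lambda)(\lambda'-E).\tag{3.10}$$
The energy is decreasing, and
$$\int_\lambda^{\lambda'}\frac{dE}{\sqrt{(E-\lambda)(\lambda'-E)}}=\pi .$$
Hence the length of the trajectory is at most $\pi(d-1)/\sigma<\varrho$. It never leaves the ball, and it converges to a critical point there.

If the limiting energy exceeds $\lambda_1$, then (3.1) shows that the Hessian at the limit has a negative eigenvalue. This happens with probability zero. Finally, when $E\le\lambda_1+\Delta/2$, equations (3.1) and (3.10) give $\dot E\le-\frac12\sigma^2\Delta(E-\lambda_1)$. ∎

*Proof of Corollary 3.6.* Successful training on $M=-uu^\dagger$ prepares $u$, and periodicity brings the angles into $[-R,R]$. This proves the lower bound.

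For the upper bound put $p=p_{\rm expr}$. The cube $[-R,R]^p$ has a $(\pi/8)$-net in $\ell_1$ with at most $(4Rp)^p$ points. Balls of radius $\pi/4$ around the corresponding outputs cover $\mathbb P(V)$. Each ball has normalized volume $2^{-(d-1)}$, so
$$d-1\le p\log_2(4Rp).$$
Substitute this into Theorem 3.5 and use $K^7\ell^2\le p^7$. ∎

## 4 Convergence under perturbed gradient descent

Small random perturbations give a bound on the total number of steps, with no assumption on the spectral gap.

**Corollary 4.1 (Polynomially many steps).** *Let $\|M\|_{\rm op}\le1$ and $0<\varepsilon,\delta<1/2$. Put*
$$T=CK^4d^{12}\varepsilon^{-4}\log^4\!\big(p/(\varepsilon\delta)\big).$$
*If $L\ge CK^5d^{19}\ell^2\log(Kd)\,T$, then perturbed gradient descent from random angles returns a point with $E\le\lambda_1+\varepsilon$ within $T$ iterations, with probability at least $1-2\delta$.*

*Proof.* Every partial derivative of $E$ of order $k$ is the expectation of a $k$-fold commutator and is bounded by $2^k$. Thus $g(\phi)=E(\phi/\sqrt p)$ has gradient of norm at most $2$, a $4$-Lipschitz gradient and an $8$-Lipschitz Hessian.

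Apply the result of [17] to $g$ with $\varepsilon'=c\sigma^4\varepsilon^2$. It uses at most $T$ iterations. Each moves $\phi$ by $O(1)$ in $\ell_2$, and hence moves $\theta$ by $O(1)$ in $\ell_1$. Lemma 3.3 with $\varrho=O(T)$ covers all iterates. At the returned point, (3.1) gives
$$E-\lambda_1\le10\varepsilon'/\sigma^3+O(\sqrt{\varepsilon'}/\sigma^2)\le\varepsilon .\qquad∎$$

## 5 Ansatz-dependent convergence: a classification

We now drop the expressibility assumption and take $W=I$. Let $G$ be the connected group generated by the rotations. We assume that $G$ is compact, as is needed for the Haar measure used in [1]. The reachable states form a compact connected analytic submanifold $X=G[\Phi]$. Take $V$ to be their complex span, and write $f(z)=\langle z,Mz\rangle$ on $X$.

### 5.1 The three trainable types

**Definition 5.1.** The orbit $X$ has

- *complex type* if $X=\mathbb P(V)$;
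- *real type* if $X=[S]:=\{[v]:0\ne v\in S\}$ for a real subspace with $V=S\oplus iS$;
- *two-sector type* if $X=\{[z]:\|z\|=1,\ \|\Pi z\|^2=w\}$ for an orthogonal projector $\Pi\ne0,I$ and some $w\in(0,1)$.

**Theorem 5.2 (Classification).**

*(a) If $X$ has one of these types, then for every $M$ the probability that gradient flow converges with $E\to\min_Xf$ tends to one as $L\to\infty$.*

*(b) Otherwise there are $c_0>0$ and a Hamiltonian with a unique ground state in $X$ such that the following holds for all sufficiently large $L$. With probability at least $c_0$, every continuous path from $\theta(0)$ with nonincreasing energy stays above $\lambda_1+c_0$. For the frozen-layer ansatz of [1], this holds at every parameter count.*

**Remark.** The saturated rank of the quantum Fisher information is $\dim X$. For the three types it equals $2d-2$, $d-1$ and $2d-3$, respectively. Any other saturated rank puts the design in case (b). So does any proper complex submanifold of $\mathbb P(V)$. Examples are product states, Slater determinants with at least two particles and two holes, and fixed-parity fermionic Gaussian states on at least four modes.

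**Remark.** The compatible designs of [1] act irreducibly on $V$, which excludes the two-sector type. By the classification of transitive actions on spheres [21], the trainable groups are then, up to global phases, the following.

| Type | Groups | Input |
|---|---|---|
| complex | $SU(d)$, $Sp(d/2)$ | arbitrary |
| real | $SO(d)$, $Sp(d/4)\,Sp(1)$, $G_2$ ($d=7$), $\mathrm{Spin}(7)$ ($d=8$), $\mathrm{Spin}(9)$ ($d=16$) | real |

The geometric content of the theorem is the next lemma. A *line* is the projectivization of a two-dimensional complex subspace.

**Lemma 5.3 (Connected sections).** *If every line meets $X$ in a connected set, possibly empty, then $X$ has one of the three types.*

### 5.2 Proof of Lemma 5.3

Let $m=\dim X$ and $r=2d-2-m$. If $r=0$, then $X$ has complex type. Let $\hat X\subset V\setminus\{0\}$ be the complex cone over $X$. Its real tangent space $C_y$ at $y$ has dimension $m+2$ and contains $\mathbb Cy$.

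For distinct $[x],[y]\in X$, the point $[y]$ is not isolated in the intersection of $X$ with the line through them. That line and $X$ therefore share a nonzero tangent vector at $[y]$. Subtracting its $y$-component gives
$$\mathbb Cx\cap C_y\ne\{0\}\qquad\text{for all }x,y\in\hat X.\tag{5.1}$$

*Case $r\ge2$.* Fix $y$. By (5.1), $C_y+iC_y=V$. Quotienting by $C_y\cap iC_y$ gives a complex-linear surjection $\varphi:V\to\mathbb C^r$ with $C_y=\varphi^{-1}(\mathbb R^r)$. By (5.1), every vector of $\varphi(\hat X)$ is a complex multiple of a real vector.

Choose $x\in\hat X\cap C_y$ with $\varphi(x)\ne0$. The nonzero complex multiples of real vectors form a manifold. Taking tangent spaces at $\varphi(x)$ gives
$$\varphi(C_x)\subseteq\mathbb R^r+i\mathbb R\,\varphi(x).\tag{5.2}$$
Put $S=C_x\cap C_y$. Since $ix\in C_x\setminus C_y$, we have $\dim S\le m+1$.

Consider $x'\in\hat X$ with $\varphi(x')\notin\mathbb C\varphi(x)$. Such vectors exist because $X$ spans $V$ and $r\ge2$, and they are dense by analyticity. Rescale $x'$ to lie in $C_y$. By (5.1), $\mu x'\in C_x$ for some $\mu\ne0$. Taking imaginary parts in (5.2) forces $\mu$ to be real, so $x'\in S$. By density, $X\subseteq[S]$.

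The analytic map from the unit sphere of $S$ thus covers the $m$-dimensional manifold $X$. Consequently that sphere has dimension $m\ge1$, and the preimage of $X$ has positive measure. This preimage is an analytic subset of a connected manifold, so it is the whole sphere. Hence $X=[S]$.

If $0\ne v\in S\cap iS$, then both $S\setminus\{0\}$ and $iS\setminus\{0\}$ lie in $\hat X$ and pass through $v$. This would give $C_v\supseteq S+iS=V$, contradicting $r>0$. Thus $X$ has real type.

*Case $r=1$, with $V$ reducible.* Let $\Pi$ project onto a nonzero proper invariant subspace. The function $\|\Pi z\|^2$ is constant on $X$, with value in $(0,1)$ because $X$ spans $V$. Its level set is a connected hypersurface containing the compact hypersurface $X$, so the two coincide. Thus $X$ has two-sector type.

*Case $r=1$, with $V$ irreducible.* We derive a contradiction from the following standard facts [20, Chapter 6]. Suppose a compact connected group acts isometrically on a compact simply connected manifold and has a hypersurface orbit. Then the orbit space is an interval $[0,a]$, whose interior points are exactly the hypersurface orbits. A unit-speed geodesic normal to an orbit projects to a unit-speed path that reflects at the endpoints.

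The orbit $X_0$ of a highest-weight vector is a proper complex submanifold of $\mathbb P(V)$. It is therefore an endpoint, say $0$. It spans $V$, so no state is orthogonal to all of it, and $a<\pi/2$.

Take $[y]\in X_0$ and a unit normal vector $v$ there. Since $X_0$ is complex, all geodesics
$$t\longmapsto[\,y\cos t+e^{i\phi}v\sin t\,]$$
are normal to $X_0$. They close at $t=\pi$. Hence $\pi$ is an integer multiple of $2a$, which forces $a\le\pi/4$.

The orbit $X$ lies at some $t_1\in(0,a)$. On the line spanned by $y,v$, it contains the circles $t=t_1$ and $t=2a-t_1$. It misses the circle $t=a$ that separates them. This section is disconnected, a contradiction. ∎

### 5.3 Proof of Theorem 5.2

*Part (b).* By Lemma 5.3, some line meets $X$ in a disjoint union $B_0\sqcup B_1$ of nonempty compact sets. Let $\Pi$ project onto the corresponding plane. Choose an open set $\Omega\subset X$ containing $B_1$ whose closure misses $B_0$. On $\partial\Omega$, the expectation of $I-\Pi$ is at least $3\varepsilon$ for some $\varepsilon>0$.

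Take $[x]\in B_0$ and put
$$M=I-\Pi+\varepsilon(I-xx^\dagger).$$
Its unique ground state is $x$, with energy zero. The open set $O=\Omega\cap\{f<2\varepsilon\}$ contains $B_1$. No continuous path of nonincreasing energy starting in $O$ can cross $\partial\Omega$, and $\min_{\bar\Omega}f>0$.

The support of the distribution of one random layer contains the identity and generates $G$. By the Kawada–Itô theorem [19], its convolution powers converge weakly to Haar measure. Hence the probability of starting in $O$ is bounded below for large $L$. With frozen Haar layers, the initial state has exactly the invariant distribution for every $p$.

*Part (a).* We first show that every critical point of $f$ with positive semidefinite Hessian is a global minimum. For the complex and real types, $f$ pulls back to a quadratic form on the unit sphere of a real Euclidean space, where this is standard.

For the two-sector type, put $B=\Pi-wI$, so the constraint is $\langle z,Bz\rangle=0$. The Lagrange conditions give a real $\mu$ such that $N=M-f(z)I-\mu B$ is nonnegative on the real hyperplane $\{v:\operatorname{Re}\langle Bz,v\rangle=0\}$. Every vector has a phase multiple in this hyperplane, so $N\succeq0$. Thus $f\ge f(z)$ on $X$.

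Next we obtain a qualitative version of Lemma 3.3. Choose a depth and angles that maximize the dimension of the real span of the $iH_j(\theta)$. Adding layers on the input side cannot enlarge this span. It therefore contains every $G$-conjugate of every $iH^{(k)}$. These conjugates span the Lie algebra of $G$. By analyticity, the $iH_j(\theta)$ span that algebra for almost every $\theta$ at this depth.

Use circuits of this depth as segments. Replace $\mathcal D$ by its compact $G$-invariant subset corresponding, through (3.8), to unit tangent vectors of $X$. Almost every segment has a positive lower bound on this subset, so for some $s>0$ a segment is good with probability at least $3/4$. The rest of the proof of Lemma 3.3 applies. For each fixed $\varrho$, with probability tending to one, the state map is a submersion onto $X$ throughout the $\ell_1$-ball of radius $\varrho$, and
$$\|\nabla E\|\ge\sigma'\sqrt p\,\|\operatorname{grad}f\|$$
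there. The constant $\sigma'>0$ is independent of $L$ and $\varrho$.

Since $f$ is analytic on a compact manifold, it has a finite set $\mathcal C$ of critical values. The Łojasiewicz inequality [18] gives
$$\|\operatorname{grad}f\|\ge c'\operatorname{dist}(f,\mathcal C)^\alpha$$
for some $c'>0$ and $0<\alpha<1$. As in (3.9), integration over the energy bounds the $\ell_1$-length independently of $L$ and $\varrho$. Choose $\varrho$ larger than this bound.

The flow then converges inside the ball to a point lying over a critical point of $f$. If that point is not a global minimum, the submersion lifts a negative Hessian direction to parameter space. Such limits have probability zero. ∎

## 6 Ansatz evaluation and sharpness

**The fidelity threshold is optimal.** For $d\ge3$, use the real Givens rotations, which produce all of $SO(d)$ at finite depth, with input
$$\Phi=\cos(\pi/8)\,e_1+i\sin(\pi/8)\,e_2 .$$
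Up to phase, every state has the form $u\cos t+iv\sin t$, with $u,v$ real orthonormal and $0\le t\le\pi/4$. Some output has fidelity $\cos^2(t-\pi/8)\ge\cos^2(\pi/8)$ with this state. However, every output satisfies $|z^Tz|=1/\sqrt2$, so no real state can be approached at any depth. Theorem 3.5 therefore fails at $F=\cos^2(\pi/8)$.

**The square is optimal for trajectories of bounded length.** Take $V=\mathbb C^2$, $x=e_1$, $\Phi=(\sin\alpha,\cos\alpha)^T$, $W=I$, $R=\pi$, and
$$H^{(1)}=2\Phi\Phi^\dagger-I,\qquad H^{(2)}=2xx^\dagger-I,\qquad M=I-xx^\dagger .$$
For $\sin\alpha=2^{-n/2}$ this is the invariant subspace of Grover search on $n$ qubits, with $d_{\rm eff}=2$ and $\kappa_{\rm eff}=1$. A layer changes the polar angle on the Bloch sphere by at most $4\alpha$, and Grover iterations attain this speed. Thus $\ell=\Theta(1/\alpha)$ for $F=0.9$, and reaching $x$ requires exponential depth.

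Write $o(U)=|U_{12}|$, which is subadditive under products of unitaries. Let $U_i$ be the product of the first $i$ random layers. The random diagonal rotation cancels the cross term, giving
$$\mathbb E[o(U_{i+1})^2\mid U_0,\dots,U_i]\le o(U_i)^2+4\alpha^2 .$$
The maximal inequality for the supermartingale $o(U_i)^2+4\alpha^2(L-i)$ gives $\max_io(U_i)\le20\alpha\sqrt L$ with probability at least $0.99$.

On this event, the generators $\tilde H_j$ conjugated back to the input satisfy $o(\tilde H_j)=O(\alpha\sqrt L)$. The circuit $U(\theta)$ equals $U(\theta(0))$ times an ordered product of the rotations $e^{-i(\theta_j-\theta_j(0))\tilde H_j}$. Hence, for all $\theta$,
$$|\langle x,z(\theta)\rangle|\le C\alpha\sqrt L\,\big(1+\|\theta-\theta(0)\|_1\big).$$
Convergence along a trajectory of bounded $\ell_1$-length, as provided here by Theorem 3.5, requires $L=\Omega(\ell^2)$.

**Restarts need not repair a design in case (b).** Let $SU(n)$ act on two bosons in $n$ modes, with reachable states $u\otimes u$. The representation is irreducible, with $d_{\rm eff}=n(n+1)/2$. Assign energies $0,2,1$ to the sectors with two, one and zero particles in the first mode. The ground state is unique and reachable, and $\kappa_{\rm eff}=2$.

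With $y=|u_1|^2$, the energy is $1+2y-3y^2$, which increases on $[0,1/3]$. Continuous descent can succeed only if initially $y\ge1/3$. This event has probability $(2/3)^{n-1}$, both with frozen Haar layers and in the large-depth limit of the fully-trainable ansatz. The assumption on the group in the formal ansatz-dependent theorem of [1] therefore cannot be dropped, even with polynomially many restarts.

**A design that trains at polynomial size.** On the symmetric subspace of $n$ qubits, use the generators $J_x$ and $\hat n^2$, where $\hat n$ counts ones. Let the input be $|0\cdots0\rangle$, and let the angle range cover full periods. In the Dicke basis,
$$e^{it\hat n^2}J_xe^{-it\hat n^2}=\sum_{k=0}^{n-1}c_ke^{i(2k+1)t}|k+1\rangle\langle k|+\text{h.c.},\qquad c_k\ge\tfrac12 .$$
Average over $4n$ equally spaced values of $t\in[0,2\pi)$ with weight $2\cos((2k+1)t-\phi)$. This isolates $c_k(e^{i\phi}|k+1\rangle\langle k|+\text{h.c.})$.

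Any symmetric state is prepared by $n$ such two-level rotations. In each rotation the terms have total norm $O(n)$, so $O(n^3)$ Trotter steps give error at most $1/(100n)$. Each step uses $O(n)$ layers. Thus $\ell=O(n^5)$ for $F=0.9$, with $d=n+1$ and $K=2$.

By Corollary 4.1, this fixed design finds the lowest symmetric-sector energy of any Hamiltonian of norm at most one to accuracy $\varepsilon$. It uses $\mathrm{poly}(n,1/\varepsilon)$ layers and steps, starting from random angles.
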